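# ON THE CONVEX HULL IN THE COMPARISON OF PEANO AND RIEMANN DERIVATIVES OF $C^{1,1}$ VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The second Peano derivative set of a $C^{1,1}$ vector function is known to lie in the convex hull of its second Riemann derivative set. We ask at which points the convex hull is really needed. For functions from $\mathbb R$ to $\mathbb R^n$, $n\ge2$, we prove that the sets of such points are exactly the Lebesgue null $G_{\delta\sigma}$ sets, although the two derivative sets have the same convex hull outside a $\sigma$-porous set. We also replace the convex hull by a dyadic hull, which can be smaller when $n\ge3$ and is optimal for every Riemann set traced by a $C^{1,1}$ curve on $[0,1]$.

## 1. $C^{1,1}$ vector functions and second-order derivative sets

Let $f:\mathbb R^m\to\mathbb R^n$ be of class $C^{1,1}$, that is, differentiable with locally Lipschitz derivative. For $x,d\in\mathbb R^m$, consider the quotients

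$$
2\,\frac{f(x+td)-f(x)-tf'(x)d}{t^2},\qquad \frac{f(x+2td)-2f(x+td)+f(x)}{t^2}. \tag{1.1}
$$

Their sets of cluster points as $t\downarrow0$ are the second Peano derivative $f''_P(x;d)$ and the second Riemann derivative $f''_R(x;d)$. The quotients are bounded and continuous for small $t>0$, so both sets are nonempty, compact and connected. La Torre [8, Theorem 3.3] proved by a separation argument that

$$
f''_P(x;d)\subset\operatorname{conv}f''_R(x;d). \tag{1.2}
$$

When $n=1$, the Riemann set is an interval and the convex hull is redundant. For $n=2$ this is no longer so. Throughout, we identify $\mathbb R^2$ with $\mathbb C$.

*Example 1.1.* Let $\tau=\pi/\ln2$, and put $f(x)=x^{2+i\tau}$ for $x>0$ and $f(x)=0$ for $x\le0$. Then $f$ is $C^{1,1}$. At $x=0$, $d=1$, the quotients (1.1) equal $2t^{i\tau}$ and $-6t^{i\tau}$, so the two derivative sets are disjoint circles.

Both sets depend only on the restriction of $f$ to the line $x+\mathbb Rd$. From now on we therefore take $m=1$ and $d=1$, and write $f''_P(x)$ and $f''_R(x)$. The points at which the convex hull cannot be deleted from (1.2) form the set

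$$
E(f)=\{x\in\mathbb R: f''_P(x)\not\subset f''_R(x)\}. \tag{1.3}
$$

The Peano set, also called the second Dini derivative, appears in the optimality conditions of [5, 6, 8, 9]. Comparisons between Riemann-type and Peano derivatives, from Marcinkiewicz and Zygmund [10] to the recent paper [3], mostly concern the existence of limits for scalar functions. Two classical theorems suggest different sizes for $E(f)$. Belna, Evans, and Humke [1] showed that a measurable, symmetrically differentiable function is differentiable outside a $\sigma$-porous set. Zahorski [11] (see also [4]) showed that the nondifferentiability sets of Lipschitz functions on the line are exactly the null $G_{\delta\sigma}$ sets. Nondifferentiability of $f'$ at $x$ is necessary for $x\in E(f)$, but the scalar case shows that it is far from sufficient.

We show that the convex hulls of the two derivative sets follow the first model (Theorem 2.5), while the sets themselves follow the second. Our main result, Theorem 4.2, states that for each $n\ge2$ the sets $E(f)$ are exactly the null $G_{\delta\sigma}$ subsets of the line. We also sharpen (1.2) at a single point (Theorem 2.3). To our knowledge, neither the sets $E(f)$ nor the optimality of (1.2) has been studied before.

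## 2. Hulls of Peano and Riemann derivatives

For a locally bounded measurable $g:\mathbb R\to\mathbb R^n$ and $t>0$, put

$$
p_g(x,t)=\int_0^1 2(1-u)\,g(x+tu)\,du,\qquad r_g(x,t)=\int_0^2(1-|u-1|)\,g(x+tu)\,du. \tag{2.1}
$$

If $f$ is $C^{1,1}$ and $f''=g$ almost everywhere, these are the quotients (1.1). We call $g$ *regular at* $x$ if $t^{-1}\int_x^{x+t}g$ has a two-sided limit as $t\to0$, that is, if $f'$ is differentiable at $x$. Regularity at $x$ is preserved by linear combinations and uniform limits.

**LEMMA 2.1.** *If $|\int_x^y g|\le\eta t$ for all $y\in[x,x+2t]$, then $|p_g(x,t)|\le2\eta$ and $|r_g(x,t)|\le2\eta$. If $g$ is regular at $x$, then $p_g(x,t)$ and $r_g(x,t)$ have a common limit as $t\downarrow0$.*

*Proof.* With $F(y)=\int_x^yg$, we have $t^2p_g(x,t)=2\int_x^{x+t}F$ and $t^2r_g(x,t)=\int_{x+t}^{x+2t}F-\int_x^{x+t}F$. This gives the first statement. The second follows by applying it to $g-F'(x)$. $\square$

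*Definition 2.2.* The dyadic hull of a nonempty compact set $K\subset\mathbb R^n$ is

$$
H(K)=\Big\{\sum_{k=1}^\infty2^{-k}z_k: z_k\in K\Big\}. \tag{2.2}
$$

This set is compact, and $K\subset H(K)\subset\operatorname{conv}K$.

**THEOREM 2.3.** *(i) Every $C^{1,1}$ function $f:\mathbb R\to\mathbb R^n$ satisfies $f''_P(x)\subset H(f''_R(x))$ for all $x$.*

*(ii) If $K=\alpha([0,1])$ with $\alpha:\mathbb R\to\mathbb R^n$ of class $C^{1,1}$, then some $C^{1,1}$ function $f$ has $f''_R(0)=K$ and $f''_P(0)=H(K)$.*

*(iii) If $n\le2$ and $K$ is compact and connected, then $H(K)=\operatorname{conv}K$.*

*Proof.* (i) Let $g=f''$. From (1.1), $r_g(x,t)=2p_g(x,2t)-p_g(x,t)$. The classical dyadic telescoping argument (compare [10]) gives

$$
p_g(x,t)=\sum_{k=1}^\infty2^{-k}r_g(x,2^{-k}t). \tag{2.3}
$$

Any sequence $t_j\downarrow0$ has a subsequence along which $r_g(x,2^{-k}t_j)$ converges for every $k$. These limits belong to $f''_R(x)$, and we may pass to the limit in (2.3).

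(ii) Take a sequence $(\xi_k)_{k\ge1}$ of rationals in $[0,1]$ in which every finite string of such rationals occurs infinitely often. Choose a smooth $\xi:\mathbb R\to[0,1]$ with bounded first and second derivatives and with $\xi(k)=\xi_k$. Put

$$
v=\alpha\circ\xi,\qquad u(s)=\sum_{k=1}^\infty2^{-k}v(s+k). \tag{2.4}
$$

Let $f(t)=\frac12t^2u(-\log_2t)$ for $t>0$ and $f(t)=0$ for $t\le0$. Since $u$ and $u'$ are bounded and $u'$ is Lipschitz, $f$ is $C^{1,1}$.

At $x=0$ and $t=2^{-s}$, the quotients (1.1) equal $u(s)$ and $2u(s-1)-u(s)=v(s)$. They take values in $H(K)$ and $K$, respectively. By the choice of $(\xi_k)$, they cluster at every point of these sets as $s\to+\infty$.

(iii) By the Fenchel–Bunt theorem [7, Chapter A, Theorem 1.3.7], each point of the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of $n$ points of that subset. Thus each point of $\operatorname{conv}K$ has the form $\mu z+(1-\mu)z'$ with $z,z'\in K$ and $\mu\in[0,1]$. The binary expansion of $\mu$ shows that it lies in $H(K)$. $\square$

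*Example 2.4.* Let $K\subset\mathbb R^3$ be the union of the segments joining $0$ to the three coordinate vectors. It is traced by a smooth curve that stops at the vertices, so (ii) applies. The point $(1/3,1/3,1/3)$ lies in $\operatorname{conv}K$ but not in $H(K)$. Indeed, if the coordinates of $\sum2^{-k}z_k$ add up to $1$, then $z_1$ is a coordinate vector, and one coordinate of the sum is at least $1/2$. Hence (i) is strictly stronger than (1.2) for $n\ge3$.

A set $A\subset\mathbb R$ is *porous at* $x$ if there is $\epsilon>0$ such that, for some arbitrarily small values of $t$, the set $(x-t,x+t)\setminus A$ contains an interval of length $\epsilon t$. A countable union of sets that are porous at each of their points is *$\sigma$-porous*. Such a set is null and of the first category. The next theorem is in the spirit of [1] and uses a standard rescaling argument.

**THEOREM 2.5.** *If $f:\mathbb R\to\mathbb R^n$ is $C^{1,1}$, then $\operatorname{conv}f''_P(x)=\operatorname{conv}f''_R(x)$ outside a $\sigma$-porous set.*

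*Proof.* By (1.2) and separation, each point where the hulls differ belongs to one of the countably many sets

$$
A=\Big\{x: p_{\varphi''}(x,t)\le\alpha\ \text{ for }0<t<1/N,\quad \limsup_{t\downarrow0}r_{\varphi''}(x,t)>\beta\Big\}, \tag{2.5}
$$

where $\varphi=\zeta\cdot f$, $\zeta\in\mathbb Q^n$, $\alpha<\beta$ are rational, and $N\in\mathbb N$.

Suppose that $A$ is not porous at some $x\in A$. Choose $t_k\downarrow0$ with $r_{\varphi''}(x,t_k)>\beta$. A subsequence of

$$
\varphi_k(u)=\frac{\varphi(x+t_ku)-\varphi(x)-t_ku\varphi'(x)}{t_k^2} \tag{2.6}
$$

converges locally uniformly, together with first derivatives, to a $C^{1,1}$ function $\Phi$. This function satisfies $r_{\Phi''}(0,1)\ge\beta$.

By nonporosity, every $u\in\mathbb R$ is a limit of points $u_k$ with $x+t_ku_k\in A$. Hence $p_{\Phi''}(u,t)\le\alpha$ for all $u$ and all $t>0$. It follows that $\Phi''\le\alpha$ almost everywhere, so $r_{\Phi''}(0,1)\le\alpha$, a contradiction. $\square$

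## 3. Preliminary constructions

Theorem 2.5 shows that linear functionals can detect the failure of $f''_P\subset f''_R$ only on a $\sigma$-porous set. To reach an arbitrary null set, we will insert smaller and smaller copies of a periodic planar function into $f''$. We cannot control the phases at which a given point meets these copies. We therefore need one function that works for every set of phases.

**LEMMA 3.1.** *There are a smooth $2\pi$-periodic function $\gamma:\mathbb R\to\mathbb C$, with mean zero and $|\gamma|\le2$, and a constant $c>0$ with the following property. For every nonempty $X\subset\mathbb R$ there are $a\in X$ and $t>0$ such that*

$$
|p_\gamma(a,t)-r_\gamma(a',t')|\ge c\qquad\text{for all }a'\in X,\ t'>0. \tag{3.1}
$$

*Proof.* We add a narrow perturbation to the rotation $\omega(x)=e^{ix}$. If the conclusion fails for $X$, the rotation will force $X$ to come very close to $0$. There the perturbation produces a Peano quotient that no Riemann quotient can approximate.

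*Step 1: the rotation.* We have $r_\omega(a,t)=\rho(t)e^{i(a+t)}$ and $p_\omega(a,t)=\kappa(t)e^{ia}$, where

$$
\rho(t)=\frac{4\sin^2(t/2)}{t^2},\qquad \kappa(t)=\frac{2(1+it-e^{it})}{t^2}. \tag{3.2}
$$

On $(0,2\pi)$, the function $\rho$ decreases from $1$ to $0$ with negative derivative. Let $\rho^{-1}$ be the inverse of this branch. For $t\ge2\pi$ we have $\rho(t)\le\pi^{-2}$. On the annulus $\mathcal A=\{1/2<|z|<1\}$, define the smooth map

$$
\Theta(z)=\arg z-\rho^{-1}(|z|)\in\mathbb R/2\pi\mathbb Z. \tag{3.3}
$$

Then $\Theta(r_\omega(a,t))=a$ whenever $r_\omega(a,t)\in\mathcal A$.

As $t\downarrow0$,

$$
\rho(t)=1-\frac{t^2}{12}+O(t^4),\qquad|\kappa(t)|=1-\frac{t^2}{36}+O(t^4),\qquad\arg\kappa(t)=\frac t3+O(t^3).
$$

For small $t>0$ it follows that $\kappa(t)\in\mathcal A$ and

$$
\Theta(p_\omega(a,t))=a-h(t),\qquad h(t)=\Big(\frac1{\sqrt3}-\frac13\Big)t+o(t), \tag{3.4}
$$

with $h$ continuous. We can therefore fix $\delta\in(0,1/4)$, a compact interval $T\subset(0,\infty)$, and $\epsilon_0>0$ such that

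$$
h(T)\supset[\delta,4\delta],\qquad \tfrac12+3\epsilon_0\le|\kappa|\le1-3\epsilon_0\quad\text{on }T. \tag{3.5}
$$

The map $\Theta$ is Lipschitz on $\mathcal A'=\{\frac12+\epsilon_0\le|z|\le1-\epsilon_0\}$.

*Step 2: the perturbation.* Take a smooth real function $\psi$ supported in $(-1,1)$, with $|\psi|\le2$ and $\psi(0)=\psi'(0)=1$. Put

$$
\phi(x)=\sigma\big(\psi(x-50)+i\psi(x)\big), \tag{3.6}
$$

where $\sigma>0$ is so small that $|\phi''|\le\epsilon_0$.

Suppose that $r_{\phi''}(a,t)$ has nonzero real and imaginary parts. Then one of $a,a+t,a+2t$ lies in $(-1,1)$ and another lies in $(49,51)$. Hence $t>24$, and the imaginary part has modulus at most $8\sigma/24^2=\sigma/72$. Thus all values of $r_{\phi''}$ belong to the closed set

$$
S=\{z:\operatorname{Re}z=0\}\cup\{z:|\operatorname{Im}z|\le\sigma/72\}. \tag{3.7}
$$

On the other hand,

$$
z_0:=p_{\phi''}(0,50)=\frac{\sigma(1-51i)}{1250}\notin S,\qquad\operatorname{Re}z_0>0. \tag{3.8}
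$$

For small $w>0$, define

$$
B(x)=w^2\sum_{j\in\mathbb Z}\phi\Big(\frac{x-2\pi j}{w}\Big),\qquad\beta=B'',\qquad\gamma=\omega+\beta. \tag{3.9}
$$

The $j$th term is supported in $2\pi j+[-w,51w]$. Hence $|\beta|\le\epsilon_0$, and $\gamma$ is smooth and periodic, with mean zero and $|\gamma|\le2$. In the rest of the proof, $C$ and the constants implied by $O$ are independent of $w$ and $X$. By (1.1),

$$
|r_\beta(a,t)|\le\frac{Cw^2}{t^2},\qquad|p_\beta(a,t)|\le\frac{Cw^2}{t^2}+\frac{2|B'(a)|}t,\qquad|B'|\le Cw. \tag{3.10}
$$

We claim that $c=w^2$ works when $w$ is small enough.

*Step 3: propagation of phases.* Suppose that the conclusion fails for a nonempty set $X$, which we may assume to be $2\pi$-periodic. Then for every $a\in X$ and $t>0$ there are $a'\in X$ and $t'>0$ with

$$
|p_\gamma(a,t)-r_\gamma(a',t')|<w^2. \tag{3.11}
$$

If $t\in T$, this implies $|p_\omega(a,t)-r_\omega(a',t')|\le Cw+\epsilon_0\le2\epsilon_0$. Hence $r_\omega(a',t')\in\mathcal A'$, and in particular $t'\ge\rho^{-1}(1-\epsilon_0)$. Using (3.10) again, we improve the estimate to

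$$
|p_\omega(a,t)-r_\omega(a',t')|\le C\big(w^2+|B'(a)|\big).
$$

Applying $\Theta$, we obtain

$$
\operatorname{dist}(a-y,X)\le C\big(w^2+|B'(a)|\big)\qquad(a\in X,\ \delta\le y\le4\delta). \tag{3.12}
$$

For small $w$, the right side is less than $\delta/2$. Start at a point $a\in X$ with $a>\delta$. As long as $a>4\delta$, use (3.12) with $y=2\delta$ to replace it by a point of $X\cap(\delta,a-\delta)$. After finitely many steps we reach $a\in X\cap(\delta,4\delta]$. There $B'(a)=0$, provided $51w<\delta$. One more application of (3.12), with $y=a$, yields $a_0\in X$ with $|a_0|\le Cw^2$.

*Step 4: the contradiction.* Since $a_0/w=O(w)$,

$$
p_\gamma(a_0,50w)=p_\omega(a_0,50w)+p_{\phi''}(a_0/w,50)=1+z_0+O(w). \tag{3.13}
$$

By (3.11), some $r_\gamma(a',t')$ also equals $1+z_0+O(w)$. Since $\operatorname{Re}r_\omega\le1$, we get $|r_\beta(a',t')|\ge\frac12\operatorname{Re}z_0$ for small $w$. By (3.10), $t'\le Cw$.

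The interval $[a',a'+2t']$ therefore meets the support of exactly one term in (3.9), and by periodicity we may take $j=0$. Then $r_\omega(a',t')=1+O(w)$, while $r_\beta(a',t')=r_{\phi''}(a'/w,t'/w)\in S$. Consequently $\operatorname{dist}(z_0,S)\le Cw$, which contradicts (3.8) for small $w$. $\square$

Fix $\gamma$ and $c$ as in Lemma 3.1. Put $r_\gamma(a,0)=\gamma(a)$ and $r_\gamma(a,\infty)=0$. Since $\gamma$ has a bounded second primitive, $r_\gamma$ is continuous on the compact space $(\mathbb R/2\pi\mathbb Z)\times[0,\infty]$. We write

$$
R(a)=\{r_\gamma(a,s):0\le s\le\infty\}. \tag{3.14}
$$

The next lemma supplies cutoff functions. It rests on a result of Zahorski ([12, Lemma 11]; see [2, Chapter II, Theorem 6.5]): for every null $G_\delta$ set $G\subset\mathbb R$ there is an approximately continuous, upper semicontinuous function $Z:\mathbb R\to[0,1]$ whose zero set is $G$.

**LEMMA 3.2.** *Let $G$ be a null $G_\delta$ set, let $\ell:\mathbb R\to[0,\infty)$ be $1$-Lipschitz and positive on $G$, and let $\epsilon>0$. There is a measurable $\chi:\mathbb R\to[0,1]$ that vanishes where $\ell$ does, equals $1$ on an open set containing $G$, and has every point as a Lebesgue point. Moreover,*

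$$
\int_I\chi\le\epsilon|I|\quad\text{for every compact interval }I\text{ with }\min_I\ell\le|I|. \tag{3.15}
$$

*Proof.* Let $(\nu_i)$ be a locally finite continuous partition of unity on $U=\{\ell>0\}$, with compact supports in $U$. Let $\tau:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi=\sum_i\nu_i\,\tau(Z/\epsilon_i)$ on $U$ and $\chi=0$ elsewhere. Since $Z>0$ almost everywhere, dominated convergence allows us to choose $\epsilon_i>0$ so that $\int_U\chi/\ell\le\epsilon/2$.

By upper semicontinuity of $Z$, we have $\chi=1$ near each point of $G$. On $U$, the function $\chi$ is bounded and approximately continuous, so all points of $U$ are Lebesgue points.

If $\min_I\ell\le|I|$, then $\ell\le2|I|$ on $I$, and hence

$$
\frac1{|I|}\int_I\chi\le2\int_{I\cap U}\frac{\chi}{\ell}.
$$

This proves (3.15). The right side tends to $0$ with $|I|$, so the points outside $U$ are Lebesgue points as well. $\square$

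We now insert $\gamma$ into a neighborhood of $G$ and switch it off on a smaller neighborhood. Multiplication by a single cutoff would create new Riemann quotients along the segment $[0,\gamma(a)]$. Instead, we pass from $\gamma(a)$ to $0$ along the curve $R(a)$ itself.

**LEMMA 3.3.** *Let $G$ be a null $G_\delta$ set, let $V\supset G$ be open, and let $0<\eta<1$. There is an everywhere regular function $b:\mathbb R\to\mathbb C$ with $|b|\le2$ such that:*

*(a) $b$ vanishes outside $V$ and on an open set containing $G$;*

*(b) $|\int_x^yb|\le\eta|y-x|$ whenever $x\notin V$ and $y\in\mathbb R$;*

*(c) for each $x\in G$ there are $a\in\mathbb R$ and $\lambda>0$ with*

$$
\operatorname{dist}\big(r_b(x,t),R(a)\big)\le\eta\quad(t>0),\qquad|p_b(x,\lambda s)-p_\gamma(a,s)|\le\eta\quad(\eta\le s\le1/\eta). \tag{3.16}
$$

*Proof.* Choose $0=s_0<s_1<\dots<s_J=\infty$ so that the functions $\gamma_j=r_\gamma(\cdot,s_j)$ satisfy $|\gamma_j-\gamma_{j-1}|\le\eta/2$. They are Lipschitz and bounded by $2$, with $\gamma_0=\gamma$ and $\gamma_J=0$. Let $\epsilon>0$ be small. The constants below depend only on $\gamma$, $\eta$, and $J$.

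With the convention $\operatorname{dist}(x,\emptyset)=\infty$, put

$$
D(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus V)\},\qquad\lambda(x)=\epsilon D(x)^2. \tag{3.17}
$$

Then $|\lambda'|\le2\epsilon D$ almost everywhere. Let $\theta$ be a primitive of $1/\lambda$ on $V$. Define $v_j=\gamma_j\circ\theta$ on $V$ and $v_j=0$ elsewhere.

Let $\Gamma$ be a periodic primitive of $\gamma$. The function $W=\lambda\cdot(\Gamma\circ\theta)$, extended by zero outside $V$, is continuous and is uniformly Lipschitz on the components of $V$. It is therefore Lipschitz on $\mathbb R$. Its derivative vanishes outside $V$, since $|W|\le C\epsilon D^2$. Thus $|W'-v_0|\le C\epsilon D$ almost everywhere, and

$$
\Big|\int_x^yv_0\Big|\le C\Big(\lambda(x)+\epsilon|y-x|\max_{[x,y]}D\Big)\qquad(x,y\in\mathbb R). \tag{3.18}
$$

Set $U_0=V$. For $j=1,\dots,J$, apply Lemma 3.2 with the present $\epsilon$ and with

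$$
\ell_j=\min\{\epsilon\lambda,\operatorname{dist}(\cdot,\mathbb R\setminus U_{j-1})\}.
$$

This gives a function $\chi_j$ vanishing outside $U_{j-1}$, and an open set $U_j$ with $G\subset U_j\subset U_{j-1}$ on which $\chi_j=1$. Define

$$
b=v_0+\sum_{j=1}^J\chi_j\,(v_j-v_{j-1}). \tag{3.19}
$$

On $U_{j-1}\setminus U_j$ we have $b=(1-\chi_j)v_{j-1}+\chi_jv_j$, and $b=0$ on $U_J$ and outside $V$. This proves (a) and $|b|\le2$.

Every point of $V$ is a Lebesgue point of $b$. If $x\notin V$, then $\lambda(x)=0$ and $\max_{[x,y]}D\le\min\{1,|y-x|\}$. Moreover, each $\chi_j$ has $x$ as a Lebesgue point with value $0$. Thus (3.18) gives regularity at $x$. Together with (3.15), it also gives (b) for small $\epsilon$.

To prove (c), fix $x\in G$ and put $a=\theta(x)$. Write $t=s\lambda(x)$ and $I=[x,x+2t]$. If $s\le\epsilon^{-1/4}$, then on $I$ we have $|\lambda-\lambda(x)|\le4\epsilon s\lambda(x)\le\lambda(x)/2$. In that range, therefore, $I\subset V$ and

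$$
|\theta(x+tu)-a-su|\le16\epsilon s^2\qquad(0\le u\le2). \tag{3.20}
$$

If $s\ge\epsilon$, then $|I|\ge\ell_j(x)$ for all $j$, and (3.15) gives

$$
\int_I|b-v_0|\le C\epsilon t. \tag{3.21}
$$

We distinguish three ranges of $s$, using Lemma 2.1 in each.

If $s>\epsilon^{-1/4}$, then (3.18) and (3.21) give $|r_b(x,t)|\le C\epsilon^{1/4}$. Recall that $0\in R(a)$.

If $\epsilon\le s\le\epsilon^{-1/4}$, then (3.20) and (3.21) give

$$
|r_b(x,t)-r_\gamma(a,s)|+|p_b(x,t)-p_\gamma(a,s)|\le C\epsilon^{1/2}. \tag{3.22}
$$

If $s<\epsilon$, let $j$ be the largest index with $I\subset U_j$. On $I$ we have

$$
b=v_j+\sum_{i>j}\chi_i(v_i-v_{i-1}),
$$

and $|v_j-\gamma_j(a)|\le C\epsilon$ by (3.20). The term with $i=j+1$, if present, is bounded by $\eta/2$. For $i\ge j+2$ we have $I\not\subset U_{i-1}$, so $\int_I\chi_i\le\epsilon|I|$. Hence $|r_b(x,t)-\gamma_j(a)|\le\eta/2+C\epsilon$, and $\gamma_j(a)\in R(a)$.

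For sufficiently small $\epsilon$, these three estimates prove (c) with $\lambda=\lambda(x)$. $\square$

## 4. Sets on which the convex hull is needed

**PROPOSITION 4.1.** *Let $G\subset\mathbb R$ be a null $G_\delta$ set. There is a measurable $g:\mathbb R\to\mathbb C$, with $|g|\le2$ and regular at every point outside $G$, such that for each $x\in G$ some cluster point $z$ of $p_g(x,t)$ as $t\downarrow0$ satisfies*

$$
\liminf_{t\downarrow0}|r_g(x,t)-z|\ge c. \tag{4.1}
$$

*Proof.* Write $G=\bigcap_kO_k$ with $O_k$ open, and put $V_1=\mathbb R$. Given $V_k$, apply Lemma 3.3 with $V=V_k$ and $\eta=2^{-k}$ to obtain $b_k$. Then choose an open set $V_{k+1}$, with $G\subset V_{k+1}\subset V_k\cap O_k$, on which $b_k=0$. We have $\bigcap_kV_k=G$, and $b_k$ vanishes outside $V_k\setminus V_{k+1}$. Thus $g=\sum_kb_k$ satisfies $|g|\le2$.

If $x\notin G$, then $x\notin V_k$ for all large $k$. For such $k$, property (b) shows that the averages of $\sum_{l>k}b_l$ over intervals with endpoint $x$ have modulus at most $2^{-k}$. Each partial sum is regular at $x$, and hence so is $g$.

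Now let $x\in G$. For $t>0$, let $k(t)$ be the largest $k$ with $[x,x+2t]\subset V_k$. It is finite because $G$ contains no interval, and $k(t)\to\infty$ if and only if $t\to0$.

If $l<k(t)$, then $b_l$ vanishes on $[x,x+2t]$. If $l>k(t)$, this interval contains a point outside $V_l$, so (b) gives $|\int_x^yb_l|\le4\cdot2^{-l}t$ for every $y$ in it. By Lemma 2.1,

$$
|p_{b_l}(x,t)|,\ |r_{b_l}(x,t)|\le
\begin{cases}0,&l<k(t),\\ 8\cdot2^{-l},&l>k(t).\end{cases} \tag{4.2}
$$

Consequently, with $k=k(t)$,

$$
|p_g(x,t)-p_{b_k}(x,t)|\le8\cdot2^{-k},\qquad|r_g(x,t)-r_{b_k}(x,t)|\le8\cdot2^{-k}. \tag{4.3}
$$

Let $a_k$ and $\lambda_k$ be given by (c) for $b_k$ and $x$. Let $X$ be the nonempty set of cluster points of $(a_k)$ modulo $2\pi$. By (3.16), (4.3), and the continuity of $r_\gamma$, every cluster point of $r_g(x,t)$ as $t\downarrow0$ belongs to

$$
Y=\bigcup_{a'\in X}R(a').
$$

Lemma 3.1 provides $a\in X$ and $s>0$ such that $z=p_\gamma(a,s)$ has distance at least $c$ from $Y$. This gives (4.1). It also gives $|z|\ge c$, since $0\in Y$.

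It remains to show that $z$ is a cluster point of $p_g(x,t)$. Pass to a subsequence along which $a_k\to a$ modulo $2\pi$, and put $t_k=\lambda_ks$. By (3.16), $p_{b_k}(x,t_k)\to z$. Since $z\ne0$, (4.2) forces $k(t_k)=k$ for large $k$. Hence $t_k\to0$, and (4.3) gives $p_g(x,t_k)\to z$. $\square$

**THEOREM 4.2.** *Let $n\ge2$ and $E\subset\mathbb R$. There is a $C^{1,1}$ function $f:\mathbb R\to\mathbb R^n$ with $E(f)=E$ if and only if $E$ is a $G_{\delta\sigma}$ set of Lebesgue measure zero. In that case, $f$ can be chosen so that $f'$ is globally Lipschitz and is differentiable at every point outside $E$.*

*Proof.* Let $f$ be $C^{1,1}$ and $g=f''$. Since $f'$ is differentiable almost everywhere, Lemma 2.1 shows that $E(f)$ is null.

For an open ball $Q$, let $2Q$ be the concentric open ball of twice the radius. A point $x$ belongs to $E(f)$ if and only if, for some $Q$ with rational center and radius and some $N\in\mathbb N$, it belongs to both of the sets

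$$
\bigcap_{k\ge1}\ \bigcup_{0<t<1/k}\{x:p_g(x,t)\in Q\},\qquad\bigcap_{0<t<1/N}\{x:r_g(x,t)\notin2Q\}. \tag{4.4}
$$

The first is a $G_\delta$ set and the second is closed. Thus $E(f)$ is a $G_{\delta\sigma}$ set.

For the converse it suffices to treat $n=2$, since zero components may be appended. Write $E=\bigcup_{j\ge1}G_j$, where the $G_j$ are null $G_\delta$ sets, and let $g_j$ be given by Proposition 4.1 for $G_j$. As is usual in theorems of Zahorski's type, we sum with rapidly decreasing weights. This works because $c$ does not depend on $j$. Choose $q\in(0,1)$ with $4q/(1-q)<c$, put

$$
g=\sum_{j\ge1}q^jg_j, \tag{4.5}
$$

and let $f$ be a second primitive of $g$. Then $f'$ is globally Lipschitz.

If $x\notin E$, all the $g_j$ are regular at $x$. The series converges uniformly, so $g$ is regular at $x$. Hence $f'$ is differentiable at $x$ and $x\notin E(f)$.

If $x\in E$, let $j$ be the least index with $x\in G_j$. The two quotients of $\sum_{i<j}q^ig_i$ at $x$ have a common limit $L$. The two quotients of $\sum_{i>j}q^ig_i$ are bounded by $M=2q^{j+1}/(1-q)$. Let $z$ be given by Proposition 4.1 for $g_j$ and $x$. Passing to a subsequence, we find $z^*\in f''_P(x)$ with $|z^*-L-q^jz|\le M$. By (4.1),

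$$
\liminf_{t\downarrow0}|r_g(x,t)-z^*|\ge q^jc-2M=q^j\Big(c-\frac{4q}{1-q}\Big)>0. \tag{4.6}
$$

Thus $z^*\notin f''_R(x)$, and $x\in E(f)$. $\square$

**COROLLARY 4.3.** *There is a $C^{1,1}$ function $f:\mathbb R\to\mathbb R^2$ such that, for all $x$ in a residual subset of $\mathbb R$,*

$$
f''_P(x)\not\subset f''_R(x)\qquad\text{and}\qquad\operatorname{conv}f''_P(x)=\operatorname{conv}f''_R(x). \tag{4.7}
$$

*Proof.* Apply Theorem 4.2 to a dense null $G_\delta$ set, and remove the $\sigma$-porous set given by Theorem 2.5. $\square$

*Remark 4.4.* The assumption $n\ge2$ in Theorem 4.2 is sharp, since $E(f)$ is empty for every scalar $C^{1,1}$ function. For functions on $\mathbb R^m$ and a fixed $d\ne0$, the theorem describes the possible intersections of the exceptional set with any one line parallel to $d$. It does not describe the whole exceptional set when $m\ge2$.
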